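# The Complexity of Learning Quantum Halfspaces with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum halfspace is a measurement $\operatorname{sign}[W]$, where $W$ is an unknown linear combination of $m$ known Pauli operators. We study learning such measurements from noiseless labeled quantum states that $W$ separates with a spectral margin $\gamma$. If the Pauli operators commute, the perceptron algorithm reaches error $\epsilon$ with $\operatorname{poly}(m,1/\gamma,1/\epsilon)$ samples. We show that this guarantee fails for incompatible operators, and we find the bound that replaces it.

Let $r=\ln(1/\epsilon)/\sqrt\gamma$. We give an algorithm that uses $m^{O(r)}$ samples, measures them one at a time, and runs in time $m^{O(r)}$ times a polynomial in the number of qubits. Conversely, for small $\gamma$, $\epsilon\le 1/3$ and $m\ge r^{15}$, some set of at most $m$ Pauli operators requires $m^{\Omega(r)}$ samples. This lower bound is unconditional. It holds for adaptive learners that jointly measure up to $m^{1/3}$ samples at a time and keep only classical information between measurements.

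For halfspaces of degree two on $d$ qubits with margin $\Omega(d^{-3})$, single-copy learners need $2^{\Omega(d)}$ samples. Unrestricted joint measurements bring the sample complexity down to a polynomial. However, if quantum-secure one-way functions exist, they do not give a polynomial-time learner, already for degree three.

## 1. Introduction

In quantum state classification, a learner receives quantum states with classical labels and must choose a measurement that predicts the label of a new state. Heidari and Szpankowski [HS21] approached this task through the Fourier expansion in the Pauli basis. Given a set $\mathcal A$ of Pauli operators, called the degree set, their algorithm estimates the Fourier coefficients on $\mathcal A$ and returns a predictor of the form

$$
\operatorname{sign}[W],\qquad W=\sum_{\mathbf s\in\mathcal A}w_{\mathbf s}\sigma^{\mathbf s}. \tag{1}
$$

Their guarantee concerns classes whose spectrum is concentrated on $\mathcal A$, and it assumes that the average input state is maximally mixed. In that setting incompatibility has a moderate cost. Up to logarithms, their sample bound moves from $|\mathcal A|$ to $|\mathcal A|^2$ as $\mathcal A$ becomes less compatible.

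We take the measurements (1) themselves as the concept class and call them *quantum halfspaces*. They need not be concentrated on $\mathcal A$. Physically, they test whether the energy of a state under an unknown Hamiltonian is positive or negative. We make no assumption on the average input state. Instead we make the usual assumption of linear classification: the labels are noiseless, and the two classes are separated by a margin. That is, $\|W\|\le1$, positive samples are supported on energies at least $\gamma$, and negative samples are supported on energies at most $-\gamma$.

For classical data this problem is solved by the perceptron convergence theorem [Nov62]. The perceptron selects a misclassified sample and uses the fact that this sample still obeys the margin condition. With quantum data, selecting a misclassified sample means measuring the current predictor. If the predictor does not commute with $W$, the measurement can destroy the margin. This leads to the question of the paper:

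- *Can quantum halfspaces with a margin be learned efficiently, and if not, what is the price of incompatibility?*

### 1.1 Overview of the Main Results

Write $r=\ln(1/\epsilon)/\sqrt\gamma$, where $\epsilon\le1/3$ is the target error. Our first result is an algorithm for arbitrary degree sets and arbitrary states with a margin.

**Theorem 3.1 (Abbreviated)** *For $\gamma\le1/2$, data with margin $\gamma$ over $m\ge2$ Pauli operators on $d$ qubits can be learned to error $\epsilon$ with $m^{O(r)}$ samples and time $m^{O(r)}\operatorname{poly}(d)$. Training uses only single-qubit Pauli measurements.*

The main result is that this exponent is optimal for learners with limited joint measurements. A *$t$-batch learner* adaptively measures up to $t$ samples at a time and keeps the classical outcomes. It has unlimited computing power and may output any measurement. The algorithm of [HS21] has $t=1$.

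**Theorem 3.6 (Abbreviated)** *Let $\gamma$ be below an absolute constant, $m\ge r^{15}$, and $1\le t\le m^{1/3}$. For the worst degree set of size at most $m$, the sample complexity of $t$-batch learning is*

$$
m^{\Theta\left(\log(1/\epsilon)/\sqrt\gamma\right)} .
$$

**Constant degree:** The difficulty is already present for local Hamiltonians on $d$ qubits with margin $10^{-6}d^{-3}$. For degree two, a 1-batch learner needs $2^{\Omega(d)}$ samples to reach error $0.45$, although the class has only $O(d^2)$ parameters (Theorem 3.7). For degree three, assuming quantum-secure one-way functions, no polynomial-time quantum learner reaches error $0.45$, whatever joint measurements it uses (Theorem 3.9).

**The role of compatibility:** The sample lower bounds need three things at once: an incompatible degree set, an average state that is not maximally mixed, and a limit on joint measurements. If any one is removed, $\operatorname{poly}(m,1/\gamma,1/\epsilon)$ samples suffice (Proposition 3.10).

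**From circuits to halfspaces:** All the lower bounds come from one construction (Theorem 3.4). Suppose that a circuit with $L$ gates classifies some data perfectly. We attach to each sample a small ancilla, in one of two nearly identical states chosen according to the label. The new data are then *exactly* separated, with margin $\Omega(1/L^2)$, by a Hamiltonian that is a sum of terms containing at most one gate each. The ancilla reveals almost nothing about the label, so the new problem is essentially as hard as the old one.

**Open problem:** Our results leave open the case of degree one, where $W$ is a sum of single-qubit terms in unknown local bases. They also leave open the sample complexity of learners that carry a bounded quantum memory from one measurement to the next.

### 1.2 Related Works

The learning model is due to [HPS21], and general sample bounds for it appear in [HS21, MP24, HS24]. Das and Magner [DM26] give a polynomial gap between non-adaptive single-copy learners and entangled learners for the class of all binary measurements. They ask for useful classes on which entangled measurements help. Theorem 3.7 and Proposition 3.10(c) give an exponential gap for halfspaces of degree two, even against adaptive learners.

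He, Liu and Wilde [HLW26] study neurons obtained by applying an activation function to a parameterized Hamiltonian. The predictor (1) is the case of a sharp threshold. Farhi and Neven [FN18] consider labels given by the sign of an expected energy. The algorithms of [WKS16, KNdW26] learn classical halfspaces with quantum resources, so incompatible features do not arise there. We are not aware of an earlier superpolynomial lower bound for noiseless quantum halfspaces with an inverse-polynomial margin.

The closest classical work is by Dagan and Feldman [DF20]. They use moment matching to prove an $\exp(\gamma^{-\Omega(1)})$ lower bound for learning large-margin halfspaces by *non-adaptive* statistical queries. Their instances are easy for adaptive learners. Our Lemma 3.3 is also a moment-matching construction. It matches the joint spectral moments of two non-orthogonal vectors, and the resulting instances remain hard under adaptivity.

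Several other ingredients are borrowed.

- The change of basis in Theorem 3.4 is the clock construction of Feynman and Kitaev [Fey86, KSV02].
- Hidden Pauli operators are a standard source of single-copy lower bounds [HKP21, CCHL21a]. Lower bounds for bounded batches in other tasks appear in [CCHL21b, NTGK25].
- Hardness of learning from pseudorandom functions goes back to [Val84, GGM86].
- Chebyshev polynomials were used for margin problems in [KS08].
- The objective of our algorithm is a low-degree version of Alberti's variational formula for the fidelity [Alb83].

## 2. Preliminaries

**Notations:** For $\mathbf s\in\{0,1,2,3\}^d$, let $\sigma^{\mathbf s}$ be the corresponding Pauli operator on $d$ qubits. The Fourier coefficients of an operator $F$ are $2^{-d}\operatorname{tr}\{F\sigma^{\mathbf s}\}$. An operator has *degree* at most $k$ if it is a combination of Pauli operators acting on at most $k$ qubits each. A degree set $\mathcal A\subseteq\{0,1,2,3\}^d$ is *compatible* if its Pauli operators commute.

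We write $\|\cdot\|$ for the operator norm and set $\operatorname{sign}(0)=1$. A *reflection* is a Hermitian unitary. The Chebyshev polynomial of degree $N$ is $\mathsf T_N$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 Quantum Learning Model

Labels take values in $\{+1,-1\}$. Each sample, independently, has label $y$ with probability $p_y$ and is then in the state $\rho_y$. Put $\tau_y=p_y\rho_y$. A predictor is a Hermitian operator $G$ with $\|G\|\le1$, which represents the measurement with effects $M_y=(I+yG)/2$. Its error is

$$
\operatorname{err}(G)=\sum_y\operatorname{tr}\{\tau_yM_{-y}\}.
$$

**Definition 2.1 (Margin)** *The data have margin $\gamma$ over $\mathcal A$ if there is a real combination $W$ of the operators $\sigma^{\mathbf s}$, $\mathbf s\in\mathcal A$, with $\|W\|\le1$, such that each $\tau_y$ is supported on the spectral subspace of $yW$ for $[\gamma,1]$.*

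In this case $\operatorname{sign}[W]$ has error zero.

**Definition 2.2 (Batch learners)** *A $t$-batch learner first reads all the labels. It then repeatedly selects at most $t$ unused samples, applies a joint measurement to them, and discards them. Each choice may depend on the labels and on all earlier outcomes. Finally it outputs a classical description of a predictor.*

A learner *reaches error $\epsilon$* if, for all data with the stated margin, its output has error at most $\epsilon$ with probability at least $2/3$. Let $n_t(\mathcal A,\gamma,\epsilon)$ be the least number of samples with which a $t$-batch learner does so. Let $n_t(m,\gamma,\epsilon)$ be its supremum over all $d$ and all $\mathcal A$ with $|\mathcal A|\le m$.

### 2.2 Review of Known Tools

**Fact 2.3 (Matrix factorization [RR71])** *Let $S(x)$ be a matrix polynomial of degree at most $2\ell$ that is positive semidefinite for every real $x$. Then $S(x)=C(x)^\dagger C(x)$ on $\mathbb R$, for a complex matrix polynomial $C$ of degree at most $\ell$.*

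**Fact 2.4 (Threshold search [BO21])** *Let $E_1,\dots,E_K$ be effects, with $K\ge2$, and suppose that $\operatorname{tr}\{E_i\rho\}\ge\theta$ for some $i$. A joint measurement on $O(\epsilon^{-2}\log^2K)$ copies of $\rho$ finds, with probability at least $2/3$, an index $j$ with $\operatorname{tr}\{E_j\rho\}\ge\theta-\epsilon$.*

We also use Helstrom's bound. Two pure states with overlap $\omega\ge0$ have trace distance $\sqrt{1-\omega^2}$. If they are equally likely, every measurement that tries to tell them apart errs with probability at least

$$
e(\omega)=\tfrac12\big(1-\sqrt{1-\omega^2}\big)\ge\omega^2/4. \tag{2}
$$

## 3. Main Results

Section 3.1 presents the algorithm, and Section 3.2 presents the passage from circuits to halfspaces. Sections 3.3 and 3.4 state the lower bounds. Section 3.5 treats the cases in which polynomially many samples suffice.

### 3.1 Learning Algorithm for Quantum Halfspaces

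**Theorem 3.1** *Let $|\mathcal A|\le m$ with $m\ge2$. Let $\gamma,\delta\in(0,1/2]$ and $\epsilon\in(0,1/3]$, and put $r=\ln(1/\epsilon)/\sqrt\gamma$. On any data with margin $\gamma$ over $\mathcal A$, Algorithm 1 outputs a predictor of error at most $\epsilon$ with probability at least $1-\delta$.*

*It uses $m^{O(r)}\log(1/\delta)$ samples, single-qubit Pauli measurements, and classical time $m^{O(r)}\operatorname{poly}(d)\log(1/\delta)$. Its output also determines a quantum circuit of size $m^{O(r)}\operatorname{poly}(d)$ that, on the same event, has error at most $3\epsilon$.*

The usual surrogate losses, such as $\sum_y\operatorname{tr}\{\tau_ye^{-yW}\}$, need not be convex in $W$ when the operators do not commute. We use the following convex certificate instead.

**Lemma 3.2** *If $\begin{pmatrix}F_+&I\\ I&F_-\end{pmatrix}\succeq0$, then $\operatorname{err}(\operatorname{sign}[I-F_+])\le\sum_y\operatorname{tr}\{\tau_yF_y\}$.*

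**Proof** Positivity forces $F_+$ to be invertible, and the Schur complement gives $F_-\succeq F_+^{-1}$. The two effects of the predictor satisfy $\mathbb 1[F_+>1]\preceq F_+$ and $\mathbb 1[F_+\le1]\preceq F_+^{-1}\preceq F_-$. ∎

We search for such a certificate among sums of squares of low degree. Set

$$
\ell=\Big\lceil\frac{\ln(8/\epsilon)}{2\sqrt\gamma}\Big\rceil,\qquad \Lambda=\frac{16\cdot196^\ell}{\epsilon}.
$$

Let $\mathcal B$ index the Pauli operators that are, up to phase, products of at most $\ell$ members of $\mathcal A$, including the empty product. Then $|\mathcal B|\le(m+1)^\ell$. For a positive semidefinite matrix $Z$ indexed by $\{\pm1\}\times\mathcal B$, define

$$
Q_{yy'}(Z)=\sum_{\mathbf s,\mathbf u\in\mathcal B}Z_{(y,\mathbf s),(y',\mathbf u)}\,\sigma^{\mathbf s}\sigma^{\mathbf u}.
$$

Let $\zeta(Z)$ be the sum of the absolute values of the Fourier coefficients of $Q_{+-}(Z)-I$. The objective is

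$$
\Phi(Z)=\sum_y\operatorname{tr}\{\tau_yQ_{yy}(Z)\}+\zeta(Z). \tag{3}
$$

**Algorithm 1: MarginLearn**

**Input:** Degree set $\mathcal A$, parameters $\gamma,\epsilon,\delta$, and training samples.

1. Using fresh samples for each Pauli operator, estimate every $\operatorname{tr}\{\tau_y\sigma^{\mathbf s}\sigma^{\mathbf u}\}$, $\mathbf s,\mathbf u\in\mathcal B$, to within $\epsilon/(8\Lambda|\mathcal B|)$. Substitute the estimates in (3) to obtain $\hat\Phi$.
2. Find $\hat Z$ that minimizes $\hat\Phi$ to within $\epsilon/4$ over $\{Z\succeq0:\operatorname{tr}Z\le\Lambda\}$.
3. Set $F_+=Q_{++}(\hat Z)+\zeta(\hat Z)I$ and **return** $\operatorname{sign}[I-F_+]$, described by the Fourier coefficients of $F_+$.

The analysis is in Section 4.1.

### 3.2 From Circuits to Halfspaces

The next lemma is the core of the lower bounds. It gives two Hamiltonians on a chain that differ only at the far end, and two vectors at the near end. One vector has purely positive energy under the first Hamiltonian. The other has purely negative energy under the second. Nevertheless, the two vectors can be almost equal. The proof is in Appendix B.

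**Lemma 3.3** *Let $L\ge1$ be an integer and $\gamma\in(0,1/4]$. There are a real Euclidean space $K=K_0\oplus\dots\oplus K_L$ of dimension at most $10L$, symmetric operators $J_+,J_-$ on $K$ of norm at most $1$, and unit vectors $\psi_+,\psi_-\in K_0$ with the following properties.*

*(a) $J_+$ and $J_-$ are block tridiagonal, and they differ only in the diagonal block of $K_L$.*

*(b) $\psi_y$ lies in the spectral subspace of $yJ_y$ for $[\gamma,1]$.*

*(c) The overlap $\omega=\langle\psi_+|\psi_-\rangle$ satisfies*

$$
\omega\ge\max\Big\{\tfrac13e^{-72L\sqrt\gamma},\ 1-28000L^2\gamma\Big\}.
$$

In particular,

$$
L^2\gamma\le10^{-8}\quad\Longrightarrow\quad\sqrt{1-\omega^2}\le\tfrac1{40}\quad\text{and}\quad e(\omega)\ge0.4875. \tag{4}
$$

From now on we regard $K$ as a complex space. Let $\Pi_j$ be the projection onto $K_j$, and write $J_\pm=J_0\pm E$, so that $E=\Pi_LE\Pi_L$. We let a circuit decide which of the two far ends is present.

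**Theorem 3.4** *Let $U_1,\dots,U_L$ be unitaries and $G_0$ a reflection on a common space. Put $U=U_L\cdots U_1$ and $G=U^\dagger G_0U$, and suppose that $G\rho_y=y\rho_y$ for both labels. With the objects of Lemma 3.3, define*

$$
W=\sum_{j=0}^L\Pi_jJ_0\Pi_j\otimes I+\sum_{j=1}^L\Big(\Pi_jJ_0\Pi_{j-1}\otimes U_j+\Pi_{j-1}J_0\Pi_j\otimes U_j^\dagger\Big)+E\otimes G_0. \tag{5}
$$

*Then $\|W\|\le1$, and $|\psi_y\rangle\langle\psi_y|\otimes\rho_y$ is supported on the spectral subspace of $yW$ for $[\gamma,1]$.*

The proof is in Section 4.2. Note that $\psi_+$ and $\psi_-$ do not depend on the circuit.

We use two encodings of $K$ into qubits. The *binary encoding* embeds $K$ in a qubit register of dimension at most $20L$ and extends $W$ by zero. The second encoding uses one qubit per dimension and lowers the degree. It is given by the next lemma, proved in Appendix C.

**Lemma 3.5** *Let $W=B_0\otimes I+\sum_{j\ge1}B_j\otimes P_j$ have norm at most $1$. Suppose that the $B_j$ are Hermitian operators on $\mathbb C^\kappa$, that those with $j\ge1$ commute, and that each $P_j$ is Hermitian and acts on at most $k\ge1$ qubits.*

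*Then there are an isometry $\iota$ from $\mathbb C^\kappa$ into $\kappa$ qubits, depending only on the $B_j$, and a Hermitian operator $W'$ of degree at most $k+1$, such that $\|W'\|\le1$ and $W'(\iota\otimes I)=\kappa^{-1}(\iota\otimes I)W$.*

Thus this encoding divides the margin by $\kappa$.

### 3.3 Lower Bounds on the Sample Complexity

**Theorem 3.6** *There is a constant $\gamma_0>0$ with the following property. Let $\gamma\in(0,\gamma_0]$, $\epsilon\in(0,1/3]$ and $r=\ln(1/\epsilon)/\sqrt\gamma$. For all integers $m\ge r^{15}$ and $1\le t\le m^{1/3}$,*

$$
n_t(m,\gamma,\epsilon)=m^{\Theta(r)}.
$$

**Theorem 3.7** *Let $\mathcal A_2$ index the Pauli operators of degree at most two on $d$ qubits. For all sufficiently large $d$,*

$$
n_1(\mathcal A_2,\,10^{-6}d^{-3},\,0.45)\ge2^{\Omega(d)}.
$$

These theorems are proved in Sections 4.3 and 4.4. Both use uniform labels and states of the form

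$$
\rho_y^R=|\chi_y\rangle\langle\chi_y|\otimes\frac{I+yR}{\Delta}, \tag{6}
$$

where $\chi_\pm$ are fixed unit vectors with overlap $\omega\ge0$, and $R$ is a random traceless reflection on $\mathbb C^\Delta$. The following lemma, proved in Appendix D, reduces the lower bounds to a moment estimate.

**Lemma 3.8** *Suppose that for every $1\le t'\le t$, every unit vector $\phi\in(\mathbb C^\Delta)^{\otimes t'}$, and all labels $y_1,\dots,y_{t'}$,*

$$
\mathbb E_R\Big|\langle\phi|\bigotimes_{i=1}^{t'}(I+y_iR)|\phi\rangle-1\Big|\le\xi. \tag{7}
$$

*Let $\epsilon<e(\omega)$. If a $t$-batch learner with $n$ samples reaches error $\epsilon$ on the data (6) for every $R$, then*

$$
n\ge\frac1\xi-\frac1{e(\omega)-\epsilon}.
$$

### 3.4 Computational Hardness and Junta Measurements

We now allow arbitrary joint measurements and restrict the running time. The learner must output a classical description of a quantum circuit for its predictor. The next theorem is proved in Section 4.5.

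**Theorem 3.9**

*(a) Assume that there are one-way functions secure against polynomial-size quantum circuits. Then no quantum learner running in time $\operatorname{poly}(d)$ reaches error $0.45$ on all $d$-qubit data with margin $10^{-6}d^{-3}$ over the Pauli operators of degree at most three.*

*(b) For $1\le k\le d$ there is a degree set $\mathcal A$ of size $O(k^24^kd)$, on $d+O(k)$ qubits, with the following property. Take any $d$-qubit data that are classified perfectly by a reflection on $k$ unknown qubits. Appending a fixed label-dependent state gives data with margin $10^{-8}k^{-2}$ over $\mathcal A$. A predictor of error $\epsilon$ for the new data gives one of error at most $\epsilon+1/40$ for the original data.*

Part (b) relates the exponent in Theorem 3.1 to the junta problem of [HS21]. Suppose that some quantum learner reached error $1/3$ in time $m^{o(1/\sqrt\gamma)}\operatorname{poly}(d)$. Then noiseless $k$-juntas, including classical juntas with classical examples, could be learned to error $0.36$ by quantum circuits of size $d^{o(k)}$ for fixed $k$. No such algorithm is known to us.

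### 3.5 When Polynomially Many Samples Suffice

The following proposition collects consequences of standard arguments. It is proved in Appendix F.

**Proposition 3.10** *For data with margin $\gamma$ over a degree set of size $m$, error $\epsilon$ can be reached:*

*(a) by a 1-batch learner with $\operatorname{poly}(m,1/\gamma,1/\epsilon)$ samples, if the degree set is compatible;*

*(b) by a 1-batch learner with $O(m^2/(\gamma\epsilon)^2)$ samples, if $\tau_++\tau_-$ is maximally mixed;*

*(c) by an unrestricted joint measurement on $O\big(m^2\epsilon^{-2}\log^2(2/(\gamma\epsilon))\big)$ samples, in general.*

## 4. Proofs of the Main Theorems

### 4.1 Proof of Theorem 3.1

**Every feasible point bounds the error.** A matrix $Z\succeq0$ can be written as $Z_{(y,\mathbf s),(y',\mathbf u)}=\sum_i\overline{c_{i,y,\mathbf s}}\,c_{i,y',\mathbf u}$. With $C_{iy}=\sum_{\mathbf s}c_{i,y,\mathbf s}\sigma^{\mathbf s}$, this gives

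$$
Q_{yy'}(Z)=\sum_iC_{iy}^\dagger C_{iy'},\qquad \operatorname{tr}Z=2^{-d}\operatorname{tr}\{Q_{++}(Z)+Q_{--}(Z)\}. \tag{8}
$$

Conversely, any operators $C_{iy}$ with Fourier support in $\mathcal B$ arise from some $Z\succeq0$ in this way.

By (8), the block operator $(Q_{yy'})$ is positive semidefinite. Put $F_y=Q_{yy}+\zeta I$. Since $\|I-Q_{+-}\|\le\zeta$,

$$
\begin{pmatrix}F_+&I\\ I&F_-\end{pmatrix}
=\begin{pmatrix}Q_{++}&Q_{+-}\\ Q_{-+}&Q_{--}\end{pmatrix}
+\begin{pmatrix}\zeta I&I-Q_{+-}\\ I-Q_{-+}&\zeta I\end{pmatrix}\succeq0.
$$

By Lemma 3.2, the output has error at most $\sum_y\operatorname{tr}\{\tau_yF_y\}=\Phi(\hat Z)$.

**A good feasible point exists.** Let $\eta=\epsilon/4$ and define

$$
p(x)=\frac{\mathsf T_\ell\big(\frac{1+\gamma-2x}{1-\gamma}\big)}{\mathsf T_\ell\big(\frac{1+\gamma}{1-\gamma}\big)},\qquad q(x)=\eta+\frac{p(x)^2}{\eta}.
$$

The denominator of $p$ is at least $\frac12\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^\ell\ge\frac12e^{2\ell\sqrt\gamma}\ge1/\eta$. Hence $|p|\le\eta$ and $q\le\epsilon/2$ on $[\gamma,1]$. For $x\in[-1,1]$, the argument in the numerator lies in $[-1,7]$, so $|p|\le14^\ell$ and $q\le\Lambda/2$.

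For $x\le0$ we have $p(x)\ge1$. Thus $q(x)q(-x)\ge1$ for every real $x$, and

$$
S(x)=\begin{pmatrix}q(x)&1\\1&q(-x)\end{pmatrix}\succeq0\qquad\text{on }\mathbb R.
$$

Factor $S=C^\dagger C$ by Fact 2.3, and substitute the operator $W$ of Definition 2.1 for $x$. The entries of $C(W)$ have Fourier support in $\mathcal B$. By (8), there is $Z^*\succeq0$ with

$$
Q_{yy}(Z^*)=q(yW),\qquad Q_{+-}(Z^*)=I,\qquad\operatorname{tr}Z^*\le\Lambda.
$$

The margin condition gives $\Phi(Z^*)\le\epsilon/2$.

**Estimation and optimization.** Each $\sigma^{\mathbf s}\sigma^{\mathbf u}$ is a known phase times a Pauli operator $\sigma^{\mathbf v}$. Measuring $\sigma^{\mathbf v}$ qubit by qubit, and multiplying the outcome by the indicator of the label $y$, gives an unbiased estimate of $\operatorname{tr}\{\tau_y\sigma^{\mathbf v}\}$ with values in $[-1,1]$. By Hoeffding's inequality, Step 1 succeeds with probability $1-\delta$ using $\operatorname{poly}(|\mathcal B|,\Lambda,1/\epsilon)\log(1/\delta)$ samples.

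A positive semidefinite matrix satisfies $|Z_{ij}|\le(Z_{ii}+Z_{jj})/2$. So when Step 1 succeeds, $|\hat\Phi-\Phi|\le\epsilon/8$ on the feasible set. Therefore

$$
\Phi(\hat Z)\le\Phi(Z^*)+2\cdot\frac\epsilon8+\frac\epsilon4\le\epsilon.
$$

The function $\hat\Phi$ is convex and $\operatorname{poly}(|\mathcal B|)$-Lipschitz in the Frobenius norm. Projected subgradient descent therefore performs Step 2 in time $\operatorname{poly}(|\mathcal B|,\Lambda,1/\epsilon,d)$. Finally, $\ell=O(r)$, and each of $|\mathcal B|$, $\Lambda$ and $1/\epsilon$ is $m^{O(r)}$.

**A circuit for the predictor.** The operator $F_+$ has $m^{O(r)}$ Fourier coefficients, each of size $m^{O(r)}$. Use phase estimation to estimate its eigenvalue $\lambda>0$ to within $1/2$, with failure probability at most $\epsilon/2$. Predict $+1$ if the estimate is at most $1$.

On the eigenspace of $\lambda$, the outcome $-1$ has probability at most $2\lambda+\epsilon/2$, and the outcome $+1$ has probability at most $2/\lambda+\epsilon/2$. As in Lemma 3.2, the error is at most $2\Phi(\hat Z)+\epsilon/2$. Simulating the evolution under $F_+$ by a product formula, with total error $\epsilon/2$, gives the stated circuit. ∎

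### 4.2 Proof of Theorem 3.4

Let $V=\sum_{j=0}^L\Pi_j\otimes U_j\cdots U_1$, where the empty product is $I$. This operator is unitary. Conjugation by $V$ fixes $\Pi_jJ_0\Pi_j\otimes I$ and sends $\Pi_jJ_0\Pi_{j-1}\otimes I$ to $\Pi_jJ_0\Pi_{j-1}\otimes U_j$. It also sends $E\otimes G$ to $E\otimes UGU^\dagger=E\otimes G_0$. Since $J_0$ is block tridiagonal,

$$
V^\dagger WV=J_0\otimes I+E\otimes G=J_+\otimes\frac{I+G}2+J_-\otimes\frac{I-G}2.
$$

Hence $\|W\|\le1$. If $G\phi=y\phi$, then by Lemma 3.3(b) the vector $\psi_y\otimes\phi$ lies in the spectral subspace of $yV^\dagger WV$ for $[\gamma,1]$. Because $\psi_y\in K_0$, this vector is fixed by $V$. It therefore lies in the corresponding spectral subspace of $yW$. ∎

### 4.3 Proof of Theorem 3.6

The upper bound is Theorem 3.1. For the lower bound we need the following estimate, proved in Appendix E.

**Lemma 4.1** *Let $D$ be even and $4t\le D$. Let $R_1,\dots,R_L$ be independent Haar-random traceless reflections on $\mathbb C^D$, and let $R=R_1\otimes\dots\otimes R_L$. If $\xi=2t(12t/D)^{L/2}$ is at most $1$, then (7) holds with this $\xi$.*

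Let $L=\lfloor10^{-5}r\rfloor$, and let $D$ be the largest power of two not exceeding $m^{2/5}$. Since $r\ge\ln(1/\epsilon)/\sqrt{\gamma_0}$ and $\ln(1/\epsilon)>1$, we can choose $\gamma_0\le1/4$ so small that

$$
L\ge240\ln(1/\epsilon),\qquad L\ge10^{-5}r/2,\qquad m\ge24^{60}.
$$

**The instance.** Take a control qubit and $L$ registers of dimension $D$. Let $U_j$ apply $R_j$ to register $j$ when the control is $|1\rangle$, and let $G_0$ be $\sigma^1$ on the control. Then $G=\sigma^1\otimes R$. With $|+\rangle$ the $+1$ eigenvector of $\sigma^1$, the states $|+\rangle\langle+|\otimes(I+yR)/D^L$ satisfy the hypothesis of Theorem 3.4.

Applying that theorem with the binary encoding gives data of the form (6), with $\chi_y=\psi_y\otimes|+\rangle$. Let $\mathcal A$ index the Pauli operators supported on the ancilla, the control, and at most one of the $L$ registers. This set does not depend on $R$, and by (5) the data have margin $\gamma$ over it. Its size is

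$$
|\mathcal A|\le L(40LD)^2=1600L^3D^2\le r^3m^{4/5}\le m.
$$

**The ancilla is not enough to classify.** We claim that $e(\omega)-\epsilon\ge\epsilon/3$. If $\epsilon\le10^{-4}$, then Lemma 3.3(c) gives $\omega\ge\epsilon^{1/4}/3$, and (2) gives $e(\omega)\ge\sqrt\epsilon/36\ge2\epsilon$. If $\epsilon>10^{-4}$, then $L^2\gamma\le10^{-8}$, and (4) gives $e(\omega)\ge0.4875\ge4\epsilon/3$.

**Conclusion.** We have $12t/D\le24m^{-1/15}\le m^{-1/20}$. Thus Lemma 4.1 applies, with

$$
\xi\le2m^{1/3}m^{-L/40}\le m^{-L/80}.
$$

Also $m^{L/80}\ge\epsilon^{-3}\ge6/\epsilon$. By Lemma 3.8,

$$
n_t(\mathcal A,\gamma,\epsilon)\ge m^{L/80}-\frac3\epsilon\ge\frac12m^{L/80}=m^{\Omega(r)}.
$$

This completes the proof. ∎

### 4.4 Proof of Theorem 3.7

Let $T=\lfloor d/41\rfloor$ and $L=2T$, and use Lemma 3.3 with margin $10^{-8}/L^2$. Take a control qubit and $T$ further qubits. For each $j$, independently, let $P_j$ be a uniformly random one of $\sigma^1,\sigma^2,\sigma^3$ acting on qubit $j$. Put $R=P_1\cdots P_T$.

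Let $U_{2j-1}$ be the controlled $P_j$, let $U_{2j}=I$, and let $G_0$ be $\sigma^1$ on the control. Apply Theorem 3.4 to the states $|+\rangle\langle+|\otimes(I+yR)/2^T$. Group the control with $K$, which gives a space of dimension $\kappa\le40T$. Then (5) becomes

$$
W=B_0\otimes I+\sum_{j=1}^TB_j\otimes P_j,\qquad
B_j=\big(\Pi_{2j-1}J_0\Pi_{2j-2}+\Pi_{2j-2}J_0\Pi_{2j-1}\big)\otimes|1\rangle\langle1|.
$$

The operators $B_1,\dots,B_T$ do not depend on $R$. They have orthogonal supports, so they commute. Lemma 3.5 with $k=1$ gives data of the form (6) on at most $41T$ qubits, which we pad to $d$ qubits with a fixed state. Their margin over $\mathcal A_2$ is at least

$$
\frac{10^{-8}}{4T^2\cdot40T}\ge10^{-6}d^{-3}.
$$

For a unit vector $\phi$ on $T$ qubits, Parseval's identity gives $\sum_{\mathbf s}\langle\phi|\sigma^{\mathbf s}|\phi\rangle^2=2^T$. Hence $\mathbb E\langle\phi|R|\phi\rangle^2\le(2/3)^T$, and (7) holds for $t=1$ with $\xi=(2/3)^{T/2}$. By (4) and Lemma 3.8, reaching error $0.45$ takes at least $(3/2)^{T/2}-27$ samples. ∎

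### 4.5 Proof of Theorem 3.9

**Part (a).** The assumption yields a family of pseudorandom functions $f:\{0,1\}^N\to\{\pm1\}$ secure against polynomial-size quantum circuits [HILL99, GGM86, Zha12]. Compute $f$ reversibly on $|x,0\rangle$, with the key hard-wired, and let $G_0$ be $\sigma^3$ on the output qubit. Then $G|x,0\rangle=f(x)|x,0\rangle$.

The reversible circuit decomposes exactly into CNOT gates and single-qubit gates. Every single-qubit gate is, up to phase, a product of two reflections. So we may assume that the circuit consists of $T=\operatorname{poly}(N)$ reflections, each on at most two qubits. By padding, $T$ is independent of the key and is at least the number of qubits.

Let $L=2T$. Put the gates at the odd positions and identities at the even positions, and apply Theorem 3.4 with margin $10^{-8}/L^2$. In (5), the $j$th gate is multiplied by a Hermitian operator supported on $K_{2j-2}\oplus K_{2j-1}$, and $G_0$ is multiplied by $E$, which is supported on $K_{2T}$. These operators commute and do not depend on the key.

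Apply Lemma 3.5 with $k=2$ and $\kappa\le20T$, and pad to $d=21T$ qubits. For uniformly random $x$, the samples

$$
\iota\psi_y\otimes|x,0\rangle,\qquad y=f(x), \tag{9}
$$

have margin at least $10^{-8}/(80T^3)\ge10^{-6}d^{-3}$ over the Pauli operators of degree at most three. The states $\iota\psi_\pm$ do not depend on the key, and they are superpositions of $O(T)$ strings of Hamming weight one (Appendix C). Polynomial-size circuits therefore prepare them with exponentially small error.

Suppose that the learner exists. Given an oracle for a function, generate samples by (9) and run the learner. Test its output on a sufficiently large constant number of fresh samples, and accept if the empirical error is below $0.47$. For a pseudorandom function, this test accepts with probability at least $0.6$.

For a uniformly random function, the test inputs are new except with negligible probability. Each test label is then uniform and independent of its input $x$ and of everything before it. By (4), each prediction is wrong with conditional probability at least $0.4875$. So the test accepts with probability at most $0.1$, which contradicts pseudorandomness.

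**Part (b).** Add $k$ workspace qubits in the state $|0^k\rangle$, and let $L=k$. Let $U_j$ swap the $j$th relevant qubit with the $j$th workspace qubit. Let $G_0$ be the unknown $k$-qubit reflection, acting on the workspace. Then $U^\dagger G_0U$ is the original junta. Apply Theorem 3.4 with $\gamma=10^{-8}/k^2$ and the binary encoding.

Each term of (5) acts on the ancilla, the workspace, and at most one original qubit. There are at most $(20k)^2\cdot4^k\cdot4d$ such Pauli operators. To classify an original state, append $\psi_+\otimes|0^k\rangle$ and apply the predictor for the new data. By (4), using $\psi_+$ in place of $\psi_y$ changes the error by at most $1/40$. ∎

## Appendices

### A. Useful Polynomial Inequalities

**Lemma A.1** *Let $Q$ be an even real polynomial of degree at most $2N$, with $N\ge1$, and let $0<h\le1/2$. If $|Q(x)|\le Ce^{6N\sqrt x}$ on $[h,1]$, then $|Q(x)|\le Ce^{25N\sqrt h}$ on $[0,h]$.*

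**Proof** Write $Q(x)=P(x^2)$, where $\deg P\le N$. On $[1/4,1]$ we have $|P|\le Ce^{6N}$. For $u\ge1$, the extremal property of Chebyshev polynomials gives

$$
|P(u)|\le Ce^{6N}\,\mathsf T_N\Big(\frac{8u-5}3\Big)\le Ce^{6N}(6u)^N.
$$

Since $\ln(6u)\le4u^{1/4}$, it follows that $|P(u)|\le Ce^{10Nu^{1/4}}$ for all $u\ge h^2$.

On the half-plane $\operatorname{Re}z\ge0$, consider

$$
f(z)=P(h^2-z^2)\exp\big(-10\sqrt2\,N\sqrt z\big).
$$

This function is continuous, is analytic in the interior, and tends to zero at infinity. On the boundary $z=iv$,

$$
|f(iv)|\le C\exp\big(10N(h^2+v^2)^{1/4}-10N|v|^{1/2}\big)\le Ce^{10N\sqrt h}.
$$

By the maximum principle, the same bound holds throughout the half-plane. Taking $z=\sqrt{h^2-x^2}\le h$ gives $|Q(x)|\le Ce^{10(1+\sqrt2)N\sqrt h}$, and $10(1+\sqrt2)<25$. ∎

Define the weight $w(x)=\mathsf T_N(1+4x)$ for $x\ge0$. Since $\operatorname{arccosh}(1+4x)\le\sqrt{8x}$,

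$$
1\le w(x)\le\cosh(N\sqrt{8x})\le\min\big\{e^{3N\sqrt x},\,e^{4N^2x}\big\}. \tag{10}
$$

**Lemma A.2** *For $0<g\le1/2$, let*

$$
\omega=\min_p\max_{x\in[g,1]}\frac{|1-p(x)|}{w(x)},
$$

*where $p$ ranges over the odd real polynomials of degree at most $N$. Then*

$$
\omega\ge\max\Big\{\tfrac13e^{-25N\sqrt g},\ 1-3500N^2g\Big\}.
$$

**Proof** The choice $p=0$ shows that $\omega\le1$. Let $p$ attain the minimum. The even polynomial $Q=1-p^2$ has $Q(0)=1$, and on $[g,1]$,

$$
|Q|\le\omega w(2+\omega w)\le3\omega e^{6N\sqrt x}.
$$

Lemma A.1 gives $1\le3\omega e^{25N\sqrt g}$, which is the first bound.

For the second bound we may assume that $3500N^2g<1$. Then $g\le h:=(25N)^{-2}$. On $[h,1]$, the even polynomial $p(x)/x$ is bounded in absolute value by $(2/h)e^{3N\sqrt x}$. Lemma A.1 gives $|p(g)|\le2eg/h\le3400N^2g$. By (10),

$$
\omega\ge\frac{1-|p(g)|}{w(g)}\ge(1-3400N^2g)\,e^{-4N^2g}\ge1-3500N^2g.
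$$

This proves the lemma. ∎

### B. Proof of Lemma 3.3

Put $N=2L$ and $g=2\gamma$, and let $\omega$ be as in Lemma A.2. By that lemma, $\omega$ satisfies the inequality in part (c). We first construct a symmetric matrix $J$ with $\|J\|\le1$ and unit vectors $a,b$ such that $a$ lies in the spectral subspace of $J$ for $[\gamma,1]$, and

$$
\begin{aligned}
\langle a,b\rangle&=\omega,\\
\langle b,J^jb\rangle&=(-1)^j\langle a,J^ja\rangle&&\text{for }0\le j\le N,\\
\langle a,J^jb\rangle&=0&&\text{for odd }j\le N.
\end{aligned} \tag{11}
$$

**Step 1: the cross moments.** For $x\in[g,1]$, let

$$
v(x)=\frac{(1,x,x^3,\dots,x^{N-1})}{w(x)}\in\mathbb R^{L+1}.
$$

The point $(\omega,0,\dots,0)$ lies in the convex hull of the vectors $\pm v(x)$. Otherwise, since this hull is compact, a separating functional would give a number $c$ and an odd polynomial $p$ of degree at most $N$ with

$$
c\,\omega>\max_{x\in[g,1]}\frac{|c-p(x)|}{w(x)}.
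$$

Then $c>0$, and dividing by $c$ contradicts the definition of $\omega$.

By Carathéodory's theorem, there are at most $L+2$ points $x_i\in[g,1]$, with weights $\alpha_i\ge0$ and signs $z_i\in\{\pm1\}$, such that

$$
\sum_i\alpha_iw(x_i)=1,\qquad\sum_iz_i\alpha_i=\omega,\qquad\sum_iz_i\alpha_ix_i^j=0\quad\text{for odd }j\le N. \tag{12}
$$

**Step 2: reflecting the moments.** Fix $x\in[g,1]$. Let $s_k=x+\sin^2\frac{\pi k}{2N}$ for $0\le k\le N$, so that $s_0=x$ and every $s_k$ lies in $[g,2]$. Lagrange interpolation at the nodes $-s_k$ gives, for every polynomial $P$ of degree at most $N$,

$$
P(x)=\sum_kc_kP(-s_k),\qquad c_k=\prod_{j\ne k}\frac{s_j+x}{s_j-s_k}.
$$

The sign of $c_k$ is $(-1)^k$, and $c_0\ge1$. The polynomial $P(u)=\mathsf T_N(1+2u+2x)$ equals $(-1)^k$ at $-s_k$. Hence $\sum_k|c_k|=w(x)$.

Writing $\delta_s$ for a point mass, define

$$
\mu_x=\sum_k|c_k|\,\delta_{s_k}-\delta_x,\qquad\nu_x=\sum_k(|c_k|-c_k)\,\delta_{-s_k}.
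$$

These are nonnegative measures, on $[g,2]$ and $[-2,-g]$ respectively. For $\deg P\le N$,

$$
P(x)+\int P(s)\,d\nu_x(s)=\sum_k|c_k|P(-s_k)=P(-x)+\int P(-s)\,d\mu_x(s). \tag{13}
$$

For $P=1$, all three expressions equal $w(x)$.

**Step 3: the vectors.** Let $\mu=\sum_i\alpha_i\mu_{x_i}$ and $\nu=\sum_i\alpha_i\nu_{x_i}$. By Carathéodory's theorem for cones, we may replace each by a nonnegative measure on at most $N+1$ of its atoms, without changing its moments of orders $0,\dots,N$.

Let $K$ have one coordinate for each index $i$, one for each atom of $\mu$, and one for each atom of $\nu$. Then $\dim K\le5L+4\le10L$. Let $J$ be diagonal, with each entry equal to half of the corresponding point. In these three groups of coordinates, set

$$
a=\big(\sqrt{\alpha_i}\,;\ \sqrt\mu\,;\ 0\big),\qquad b=\big(z_i\sqrt{\alpha_i}\,;\ 0\,;\ \sqrt\nu\big),
$$

where $\sqrt\mu$ and $\sqrt\nu$ list the square roots of the masses.

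Then $\|J\|\le1$, and $a$ is supported on eigenvalues in $[\gamma,1]$. Multiply (13) at $x=x_i$ by $\alpha_i$ and sum over $i$. With $P(s)=s^j$ this gives the second line of (11). With $P=1$, together with (12), it gives $\|a\|=\|b\|=1$. The first and third lines of (11) follow from (12).

**Step 4: the two Hamiltonians.** By (11), the assignment

$$
J^ja\mapsto(-J)^jb,\qquad J^jb\mapsto(-J)^ja\qquad(0\le j\le L)
$$

preserves all inner products. It therefore extends to an orthogonal operator $O$ on $K$. Define

$$
J_+=J,\qquad J_-=-O^{\top}JO,\qquad\psi_+=a,\qquad\psi_-=b.
$$

Since $Ob=a$, the vector $b$ lies in the spectral subspace of $-J_-=O^\top JO$ for $[\gamma,1]$. This proves (b), and (c) holds because $\langle a,b\rangle=\omega$.

For $j\le L-1$,

$$
J_-J^ja=O^\top(-J)^{j+1}b=J^{j+1}a,
$$

and likewise $J_-J^jb=J^{j+1}b$. Let $V_j=\operatorname{span}\{J^ia,J^ib:0\le i\le j\}$. We have shown that $J_+$ and $J_-$ agree on $V_{L-1}$, and that both map $V_j$ into $V_{j+1}$ for $j\le L-1$.

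Take $K_0=V_0$, $K_j=V_j\ominus V_{j-1}$ for $1\le j\le L-1$, and $K_L=K\ominus V_{L-1}$. Because $J_\pm$ are symmetric, they are block tridiagonal for this decomposition. Their difference is symmetric and vanishes on $V_{L-1}$, so it is supported on $K_L$. This proves (a). ∎

### C. Proof of Lemma 3.5

Choose a common orthonormal eigenbasis $|1\rangle,\dots,|\kappa\rangle$ of the $B_j$ with $j\ge1$, and let $W_{uv}$ be the blocks of $W$ in this basis. For $u\ne v$, the block $W_{uv}$ is a multiple of the identity. Each diagonal block has degree at most $k$.

Let $\iota|u\rangle$ be the string with a single $1$ in position $u$. Let $a_u$ be the operator $|0\rangle\langle1|$ on qubit $u$, and define

$$
W'=\frac1\kappa\sum_{u,v}a_u^\dagger a_v\otimes W_{uv}.
$$

The off-diagonal terms have degree two, and the diagonal terms have degree at most $k+1$. The identity $W'(\iota\otimes I)=\kappa^{-1}(\iota\otimes I)W$ follows by applying $W'$ to strings of weight one.

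For a unit vector $\phi$, put $\Psi=\sum_v|v\rangle\otimes a_v\phi$. Then $\|\Psi\|^2=\sum_v\|a_v\phi\|^2\le\kappa$. Moreover, $\langle\phi|W'|\phi\rangle=\kappa^{-1}\langle\Psi|W|\Psi\rangle$, where $W$ acts as the identity on the $\kappa$ new qubits. Hence $\|W'\|\le1$. ∎

### D. Proof of Lemma 3.8

We compare (6) with the *reference data* $|\chi_y\rangle\langle\chi_y|\otimes I/\Delta$. The labels have the same distribution in both cases, so we condition on them. The known vectors $\chi_y$ can then be absorbed into the measurements.

Consider a measurement on $t'\le t$ samples that is chosen independently of $R$. An effect $F$ has probability $\operatorname{tr}\{F\}/\Delta^{t'}$ under the reference data. Under (6), it has probability $\operatorname{tr}\{F\bigotimes_i(I+y_iR)\}/\Delta^{t'}$. Applying (7) to the eigenvectors of $F$ shows that these differ by at most $\xi\operatorname{tr}\{F\}/\Delta^{t'}$ on average over $R$. Summing or integrating over outcomes, the two outcome distributions have expected total variation distance at most $\xi/2$.

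Let $\mathsf H_j$ be the experiment in which the first $j$ batches come from the reference data and the rest come from (6). In both $\mathsf H_{j-1}$ and $\mathsf H_j$, the history before batch $j$ has the same distribution and is independent of $R$. After batch $j$, the two experiments follow the same rule. Their expected distance is therefore at most $\xi/2$. There are at most $n$ batches. So the outputs of the learner on the real and the reference data have expected distance at most $n\xi/2$.

The output $G$ on the reference data is independent of $R$. Its error on (6) is

$$
\operatorname{err}_R(G)=\operatorname{err}_{\rm ref}(G)-\frac{\operatorname{tr}\{BR\}}{4\Delta},\qquad B=\sum_y(\langle\chi_y|\otimes I)\,G\,(|\chi_y\rangle\otimes I).
$$

By (2), $\operatorname{err}_{\rm ref}(G)\ge e(\omega)$. Since $\|B\|\le2$, applying (7) with $t'=1$ to the eigenvectors of $B$ gives $\mathbb E_R|\operatorname{tr}\{BR\}|\le2\Delta\xi$. By Markov's inequality, $\operatorname{err}_R(G)\le\epsilon$ has probability at most $\xi/(2(e(\omega)-\epsilon))$. Altogether,

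$$
\frac23\le\frac{n\xi}2+\frac{\xi}{2(e(\omega)-\epsilon)},
$$

which implies the claim. ∎

### E. Proof of Lemma 4.1

We first show that

$$
\big\|\mathbb E\,R_1^{\otimes k}\big\|\le(6k/D)^{k/2}\qquad\text{for }1\le k\le D/2. \tag{14}
$$

For odd $k$ the expectation vanishes, because $R_1$ and $-R_1$ have the same distribution. Let $k$ be even. We use Schur–Weyl duality and the standard character formulas [FH91].

The operator $\mathbb E\,R_1^{\otimes k}$ commutes with all $U^{\otimes k}$ and with all permutations of the factors. On the component indexed by a partition $\lambda$ of $k$, it is therefore the scalar $s_\lambda(R_1)/s_\lambda(I)$, where $s_\lambda$ is the Schur character. Let $\chi^\lambda$ be the corresponding character of the symmetric group, of dimension $f_\lambda$. Then

$$
s_\lambda(R_1)=\frac1{k!}\sum_{\pi\in S_k}\chi^\lambda(\pi)\prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}\{R_1^{|c|}\}.
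$$

A cycle contributes $D$ if its length is even, and $0$ otherwise. By the exponential formula, the sum of $D^{\#\text{cycles}}$ over permutations with only even cycles is $k!$ times the coefficient of $z^k$ in $(1-z^2)^{-D/2}$. This equals $(k-1)!!\,D(D+2)\cdots(D+k-2)$. Since $|\chi^\lambda|\le f_\lambda$,

$$
|s_\lambda(R_1)|\le\frac{f_\lambda}{k!}\,k^{k/2}\Big(\frac{3D}2\Big)^{k/2}.
$$

The hook-content formula gives

$$
s_\lambda(I)=\frac{f_\lambda}{k!}\prod_{(i,j)\in\lambda}(D+j-i)\ge\frac{f_\lambda}{k!}\Big(\frac D2\Big)^k.
$$

Dividing proves (14). By independence, $\|\mathbb E\,R^{\otimes k}\|\le(12t/D)^{kL/2}$ for $1\le k\le2t$.

Let $X$ be the real quantity inside the absolute value in (7). It is a signed sum, over nonempty $S\subseteq\{1,\dots,t'\}$, of the terms $\langle\phi|R_S|\phi\rangle$, where $R_S$ applies $R$ to each sample in $S$. The product of the terms for $S$ and $S'$ is $\langle\phi\otimes\phi|R_S\otimes R_{S'}|\phi\otimes\phi\rangle$. Its expectation has absolute value at most $\|\mathbb E\,R^{\otimes(|S|+|S'|)}\|$. Hence

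$$
\mathbb EX^2\le\sum_{k=2}^{2t}\binom{2t}k\Big(\frac{12t}D\Big)^{kL/2}\le\sum_{k\ge2}\frac{\xi^k}{k!}\le\xi^2.
$$

The Cauchy–Schwarz inequality now gives (7). ∎

### F. Proof of Proposition 3.10

Let $W=\sum_{\mathbf s}w_{\mathbf s}\sigma^{\mathbf s}$ be as in Definition 2.1. By Parseval's identity, $\sum_{\mathbf s}w_{\mathbf s}^2\le1$.

**(a)** Measure all the operators of $\mathcal A$ jointly on each sample. The outcome $x\in\{\pm1\}^m$ satisfies $y\sum_{\mathbf s}w_{\mathbf s}x_{\mathbf s}\ge\gamma$ with probability one. The perceptron makes at most $m/\gamma^2$ mistakes on such examples [Nov62], and the usual conversion of a mistake bound to a PAC guarantee applies.

**(b)** This is Chow's argument [Cho61]. Let $G=\operatorname{sign}[W]$ and $P_y=(I+yG)/2$. The assumption forces $\tau_y=P_y/2^d$ and $|W|\succeq\gamma I$. The Fourier coefficients of $G$ are then $\operatorname{tr}\{\sigma^{\mathbf s}(\tau_+-\tau_-)\}$. With $O(m^2/(\gamma\epsilon)^2)$ samples, we can estimate those on $\mathcal A$ to Euclidean distance $\gamma\epsilon$, with probability at least $2/3$.

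Output any predictor $G'$ whose coefficients on $\mathcal A$ are within $\gamma\epsilon$ of the estimate. The predictor $G$ is one such choice. By the Cauchy–Schwarz inequality,

$$
2\gamma\epsilon\ge2^{-d}\operatorname{tr}\{W(G-G')\}=2^{-d}\sum_y\operatorname{tr}\big\{|W|\,P_y(I-yG')P_y\big\}\ge2\gamma\operatorname{err}(G').
$$

**(c)** Let $\beta=\gamma\sqrt\epsilon/2$. In the operator norm, the unit ball of the real span of $\mathcal A$ has a $\beta$-net of size at most $(3/\beta)^m$. If $\|W'-W\|\le\beta$, the Davis–Kahan theorem [DK70] gives

$$
\big\|\mathbb 1[yW'\le0]\,\mathbb 1[yW\ge\gamma]\big\|\le\beta/\gamma.
$$

Thus some $W'$ in the net has $\operatorname{err}(\operatorname{sign}[W'])\le\epsilon/4$. For each member of the net, the event of a correct prediction is an effect on a labeled sample. Fact 2.4, with threshold $1-\epsilon/4$ and accuracy $\epsilon/2$, finds a member with error at most $\epsilon$. ∎
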